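# A Minimax Theorem for Distribution-Dependent Rates in Bandit Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which rates of cumulative and simple regret can be guaranteed on a family of stochastic bandit environments, when the constants may depend on the environment. Our main result holds for every Borel family of continuous mean functions on a compact metric space and all regular rates no faster than $\sqrt n$ (cumulative regret) and $1/\sqrt n$ (simple regret). Either one forecaster attains these rates on the whole family, or there is one prior under which every forecaster fails almost surely. The threshold is exact: there is a compact family on which nothing faster than $\sqrt n$ is attainable, although under each prior a nearly logarithmic regret is attainable almost surely. A key step is that countably many forecasters can be merged at essentially no loss in the rates, exactly when these lie strictly above the trade-off between the two regrets discovered by Bubeck, Munos and Stoltz. We then answer their question on exploration in topological spaces by sorting all completely regular spaces into four classes. We also determine the attainable rates for Lipschitz environments on every compact metric space up to constant factors.

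## 1 Introduction and motivation

Guarantees for bandit problems come in two kinds. A distribution-free bound lets the worst environment change with the number $n$ of rounds. A distribution-dependent bound fixes the environment and lets $n$ grow. With finitely many arms, the optimal cumulative regret is of order $\sqrt n$ in the first sense and $\ln n$ in the second (Lai and Robbins, 1985). Bubeck et al. (2008) drew the same picture for the simple regret, the loss of a final recommendation, whose two rates are $1/\sqrt n$ and exponential. They proved that a cumulative regret of order $\psi(n)$ rules out a simple regret below $e^{-O(\psi(n))}$. They closed by asking which families of environments can be explored when the arms form a topological space.

Distribution-free bounds come with a general duality. For each $n$, the minimax theorem provides a prior that certifies the best possible guarantee. These priors vary with $n$, and the two-armed case shows that they need not say anything about a fixed environment. To prove a distribution-dependent lower bound, one often builds by hand a single random environment that is hard at infinitely many horizons. This is the method of Kleinberg and Slivkins (2010) for Lipschitz bandits, and of Antos and Lugosi (1998) and Bousquet et al. (2021) in supervised learning.

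We prove that from $\sqrt n$ upwards this method is complete, whatever the structure of the family: if a rate is not attainable, then such a random environment exists. Equivalently, to get a guarantee for every environment, it suffices to find for each prior a forecaster that works with some positive probability. That forecaster may know the prior, and no uniformity over priors is needed. Below $\sqrt n$ the statement is false.

The closest earlier results are the following. The journal version of the paper above (Bubeck et al., 2011) shows that the continuous environments on a metric space can be explored if and only if the space is separable; no rates are given for this family. For Lipschitz environments on a compact metric space, Kleinberg and Slivkins (2010) show that every rate $\omega(\ln n)$ is attainable if the space is countable, and that no rate $o(\sqrt n)$ is attainable otherwise. Kleinberg et al. (2019) identify the optimal polynomial exponent, which determines the rate up to a factor $n^{o(1)}$. For general families, Hanneke and Wang (2024) and Chen et al. (2024) characterize learnability in the distribution-free sense. To our knowledge, no general duality was known for distribution-dependent rates.

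**Structure of the paper:** Section 2 sets up the model. Section 3 shows that attainable rates are preserved under countable unions of families, and finds the exact range of rates in which this holds. Section 4 contains the main theorem and the counterexample below $\sqrt n$. Section 5 classifies topological spaces and compact metric spaces.

## 2 Problem setup, notation

The arms form a measurable space $\mathcal X$. An environment associates with each arm, in a measurable way, a reward distribution on $[0,1]$. We write $f$ for its mean function, $\mu^*=\sup f$, and $\Delta_f(x)=\mu^*-f(x)$ for the gap of arm $x$.

A forecaster first draws a random seed from some probability space. At round $t$ it pulls an arm $I_t$, observes a reward $Y_t$, and recommends an arm $J_t$. Its choices are measurable functions of the seed and of the rewards seen so far. The cumulative and simple regrets are
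$$R_n=\sum_{t=1}^n\Delta_f(I_t),\qquad r_n=\Delta_f(J_n).$$

A *family* $\mathcal F$ is a set of mean functions, and stands for all environments with these means. A forecaster can replace each $Y_t$ by a Bernoulli variable with parameter $Y_t$. It is therefore enough to consider Bernoulli environments, and we write $\mathbb P_f$ and $\mathbb E_f$ for them.

A *pair of rates* $(\psi,\rho)$ consists of two positive sequences such that $\psi(1)=\rho(1)=1$, $\psi$ is nondecreasing, and $\psi(n)/n$ and $\rho(n)$ are nonincreasing. We set
$$L_n=\max\left\{\frac{R_n}{\psi(n)},\ \frac{r_n}{\rho(n)}\right\}.$$
A forecaster *attains* the pair at $f$ if $\sup_n\mathbb E_fL_n<\infty$. The pair is *attainable* on $\mathcal F$ if one forecaster attains it at every $f\in\mathcal F$. It is *uniformly attainable* if, in addition, the bound does not depend on $f$. Taking $\psi(n)=n$ or $\rho(n)=1$ drops one of the two requirements, so all our statements also apply to each regret separately.

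We use four standard facts.

**(F1)** Recommending an arm chosen uniformly among $I_1,\dots,I_n$ gives $\mathbb E_fr_n=\mathbb E_fR_n/n$ (Bubeck et al., 2008, Lemma 1).

**(F2)** On $K$ arms and $m$ rounds, the strategy MOSS has expected cumulative regret at most $49\sqrt{Km}$ with respect to the best of these arms (Audibert and Bubeck, 2009).

**(F3)** The Kullback–Leibler divergence between the laws of $n$ rounds under $f$ and under $g$ satisfies
$$\mathrm{KL}\le \mathbb E_f\sum_{t\le n}\frac{(f(I_t)-g(I_t))^2}{g(I_t)(1-g(I_t))},$$
with $0/0=0$. For any event $E$ determined by these rounds, $|\mathbb P_f(E)-\mathbb P_g(E)|\le\sqrt{\mathrm{KL}/2}$ and $\mathbb P_f(E)+\mathbb P_g(E^c)\ge e^{-\mathrm{KL}}/2$ (Lattimore and Szepesvári, 2020, Chapters 14 and 15).

**(F4)** If $\|f-g\|_\infty\le\delta$, then the gaps differ by at most $2\delta$, and the two runs of a forecaster can be coupled so as to agree for $n$ rounds with probability at least $1-n\delta$. Thus $f\mapsto\mathbb E_fL_n$ is continuous in the uniform norm. By Baire's theorem, if a forecaster attains a pair on a nonempty closed family $\mathcal G$, then there are $f_0\in\mathcal G$, $\eta\in(0,1/4]$ and $C\ge1$ such that
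$$\mathbb E_gL_n\le C\quad\text{for all } n \text{ and all } g\in\mathcal G\text{ with }\|g-f_0\|_\infty\le2\eta. \tag{1}$$

**Goal:** We want necessary and sufficient conditions for a pair of rates to be attainable on a family.

## 3 Links between distribution-dependent and distribution-free bounds

This section is governed by the condition
$$\ln n+\ln\frac1{\rho(n)}=o\big(\psi(n)\big). \tag{2}$$
It asks that the pair lie strictly above the lower bound of Lai and Robbins (1985) and strictly above the trade-off of Bubeck et al. (2008).

### 3.1 Countably many forecasters can be merged into one...

**Theorem 1** *Let $(\psi,\rho)$ satisfy (2), and consider any countable collection of forecasters. There is a forecaster such that*
$$\mathbb E_fR_n=O\big(\psi(n)\big)\qquad\text{and}\qquad\mathbb E_fr_n=O\big(\rho(\lceil n/2\rceil)\big)$$
*for every $f$ at which at least one member of the collection attains $(\psi,\rho)$.*

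In the distribution-free setting, combining bandit algorithms can cost about $\sqrt n$, even if one of them has logarithmic regret (Agarwal et al., 2017; Pacchiano et al., 2020). Here we avoid this cost by never comparing forecasters at the current horizon. A false guarantee is already false at some fixed horizon, by a fixed margin, and can be refuted there. Selecting the first unrefuted hypothesis of a list is a classical device, see Cover (1973) and Dembo and Peres (1994).

**Proof:** We may assume that $\psi(n)/n\to0$ or $\rho(n)\to0$, since otherwise any forecaster will do. List as $(A_k,C_k)$, $k\ge1$, all couples formed by a member of the collection and a positive integer. Call $k$ *valid* if $A_k$ satisfies $\mathbb E_fR_s\le C_k\psi(s)$ and $\mathbb E_fr_s\le C_k\rho(s)$ for all $s$. Fix an $f$ for which some index is valid, and let $k^*$ be the smallest one.

*Experiments.* For each $k$ and $s$ we define two experiments, said to belong to $k$.

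- The first runs a fresh copy of $A_k$ for $s$ rounds and outputs its average reward. Its *tolerance* is $C_k\psi(s)/s$.
- The second runs a fresh copy for $s$ rounds, pulls the recommended arm once, and outputs that reward. Its tolerance is $C_k\rho(s)$.

Number all experiments by $i\ge1$. Let $v_i$ be the expected output of experiment $i$ and $\tau_i$ its tolerance. All $v_i$ are at most $\mu^*$, and the validity of $k^*$ implies that $\sup_iv_i=\mu^*$. Hence $k$ is valid if and only if
$$v_j-v_i\le\tau_i\quad\text{for all } j \text{ and all } i\text{ belonging to }k. \tag{3}$$

*The forecaster.* The rounds at which $\lfloor\psi(t)/4\rfloor$ increases are *test rounds*. As $\psi$ has increments at most $1$, there are $\lfloor\psi(t)/4\rfloor\le t/4$ of them up to round $t$. The $u$-th test round is given to experiment $i$ when $u/2^{i-1}$ is an odd integer. Each experiment uses its rounds to perform independent repetitions.

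The number $m_i(t)$ of repetitions completed by round $t$ is deterministic. For fixed $t$ it vanishes for all but finitely many $i$, and for fixed $i$ it satisfies $\liminf_t m_i(t)/\psi(t)>0$. Let $\widehat v_i(t)$ be the average output and put
$$\ell(t)=\ln\frac{t^2}{\rho(4t)},\qquad b_i(t)=\sqrt{\frac{\ell(t)+i}{2m_i(t)}}.$$
Index $k$ is *refuted* at round $t$ if
$$\widehat v_j(t)-\widehat v_i(t)>\tau_i+b_i(t)+b_j(t)$$
for some $j$ and some $i$ belonging to $k$, both with at least one completed repetition. Let $k_t$ be the smallest index not refuted at round $t$.

The forecaster keeps one further copy of each $A_k$, which sees only its own rewards. At a round $t$ that is not a test round, it advances the copy of $A_{k_t}$ by one step. At every round it outputs the current recommendation of that copy, or an arbitrary arm if there is none yet.

*Analysis.* By Hoeffding's inequality, $|\widehat v_i(t)-v_i|\le b_i(t)$ holds for all $i$ with $m_i(t)\ge1$, except with probability $\sum_i2e^{-\ell(t)-i}\le2e^{-\ell(t)}$. On this event $k^*$ is not refuted.

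Since $\psi(4t)\le4\psi(t)$, condition (2) gives $\ell(t)=o(\psi(t))$, so $b_i(t)\to0$ for each $i$. Each of the finitely many $k<k^*$ violates one of the inequalities (3). It is therefore refuted on the same event once $t$ is large. So there is a $t_0$, depending on $f$, such that
$$\mathbb P_f(k_t\ne k^*)\le2\rho(4t)/t^2\qquad\text{for } t\ge t_0.$$

The copy of $A_{k^*}$ makes at most $n$ steps in $n$ rounds, and its cumulative regret is nondecreasing. Therefore
$$\mathbb E_fR_n\le\psi(n)/4+t_0+4+C_{k^*}\psi(n).$$

Now let $n\ge4t_0$. With probability at least $1-4\rho(n)$, we have $k_t=k^*$ for all $t\ge n/4$. In that case the copy of $A_{k^*}$ has made at least $n/2$ steps by round $n$. Both this event and the number of steps depend only on the tests, which are independent of the run of the copy. Hence
$$\mathbb E_fr_n\le4\rho(n)+C_{k^*}\rho(\lceil n/2\rceil).\qquad\blacksquare$$

The first consequence parallels the description of nonuniform learnability by Benedek and Itai (1994), but it keeps track of the rates.

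**Corollary 2** *Assume (2) and $\rho(\lceil n/2\rceil)=O(\rho(n))$. The families on which $(\psi,\rho)$ is attainable are closed under countable unions. They are exactly the countable unions of families on which $(\psi,\rho)$ is uniformly attainable.*

**Proof:** Theorem 1 gives closure under countable unions. Conversely, if a forecaster attains the pair on $\mathcal F$, then $\mathcal F$ is the union over integers $C$ of the sets $\{f\in\mathcal F:\sup_n\mathbb E_fL_n\le C\}$. ■

The second consequence extends the nearly logarithmic bounds of Lai and Yakowitz (1995) and Kleinberg and Slivkins (2010) to both regrets at once.

**Corollary 3** *If one countable set of arms contains a maximizer of every $f\in\mathcal F$, then every pair satisfying (2) is attainable on $\mathcal F$.*

**Proof:** Consider the forecasters that always pull and recommend one fixed arm of this set. Apply Theorem 1 to them, with the rate $\rho(2n)/\rho(2)$ in place of $\rho(n)$. This pair still satisfies (2), because $\psi(2n)\le2\psi(n)$. ■

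### 3.2 ... but only above the trade-off between the two regrets

Condition (2) cannot be weakened, even for a countable union of single environments. Let $x_1,x_2,\dots$ be distinct arms with measurable singletons, and put $\delta_j=2^{-j-2}$. Let $f(x_j)=1/2-\delta_j$ for all $j$, and $f=1/2$ elsewhere. Let $g_j$ agree with $f$ except that $g_j(x_j)=1/2+\delta_j$.

**Lemma 4** *Every pair attainable on $\{f,g_1,g_2,\dots\}$ satisfies (2).*

**Proof:** Suppose that $\mathbb E_fR_n\le C\psi(n)$. Under $f$, arm $x_j$ is pulled at most $C\psi(n)/\delta_j$ times in expectation. By (F3), the divergence between $f$ and $g_j$ is at most $22\,C\delta_j\psi(n)$. Considering the event $\{J_n=x_j\}$, we get
$$\mathbb E_fr_n+\mathbb E_{g_j}r_n\ge\frac{\delta_j}2\,e^{-22\,C\delta_j\psi(n)}.$$
Hence $\ln(1/\rho(n))\le c_j+22\,C\delta_j\psi(n)$ for all $n$, with a constant $c_j$.

By (F1), a bound of the same form holds for $\ln(n/\psi(n))$, which forces $\psi(n)\to\infty$. Since $C$ does not depend on $j$ and $\delta_j\to0$, both logarithms are $o(\psi(n))$. Finally, $\ln\psi(n)=o(\psi(n))$. ■

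## 4 Links between distribution-dependent and Bayesian bounds

We call a pair of rates *slow* if $\psi(n)/\sqrt n$ and $\sqrt n\,\rho(n)$ are nondecreasing. Examples are $(n^\alpha,n^{-\beta})$ with $1/2\le\alpha\le1$ and $0\le\beta\le1/2$. A slow pair has $\psi(n)\ge\sqrt n$ and $\rho(n)\ge1/\sqrt n$, and it satisfies the hypotheses of Corollary 2.

We write $\mathcal C(\mathcal X)$ for the set of continuous functions from $\mathcal X$ to $[0,1]$, with the uniform norm. A subset is *analytic* if it is a continuous image of a complete separable metric space. When $\mathcal X$ is compact metric, all Borel subsets of $\mathcal C(\mathcal X)$ are analytic (Kechris, 1995, Sections 13 and 14).

### 4.1 From $\sqrt n$ upwards, one forecaster wins or one prior does...

**Theorem 5 (Main theorem)** *Let $\mathcal X$ be a compact metric space, $\mathcal F$ an analytic subset of $\mathcal C(\mathcal X)$, and $(\psi,\rho)$ a slow pair. Exactly one of the following holds.*

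*(A) There is a forecaster such that, for every $f\in\mathcal F$,*
$$\mathbb E_fR_n=O\big(\psi(n)\big)\qquad\text{and}\qquad\mathbb E_fr_n=O\big(\rho(n)\big).$$

*(B) One can draw at random a function $f$, from a compact subset of $\mathcal F$, together with horizons $n_1,n_2,\dots$, in such a way that every forecaster run on $f$ satisfies*
$$\max\left\{\frac{R_{n_j}}{\psi(n_j)},\ \frac{r_{n_j}}{\rho(n_j)}\right\}\xrightarrow[j\to\infty]{}\infty\qquad\text{almost surely.}$$

*In particular, (A) holds if and only if, for every prior on $\mathcal F$, some forecaster attains $(\psi,\rho)$ on a set of positive prior probability.*

The law in (B) is chosen before the forecaster, which may know it. We prove the theorem after two lemmas.

The first turns any fixed probability of success into a bound in expectation, with no logarithmic loss. It is the only place where the threshold $\sqrt n$ is essential. Two of its ingredients are borrowed. Stopping a strategy that falls behind its promised regret is standard in model selection (Abbasi-Yadkori et al., 2020). Carrying the empirical distribution of plays from one phase to the next is done by Hadiji (2019) and Zhu and Nowak (2020), and in the preprint arXiv:2612.40129, which obtains bounds free of logarithms for bandits with many optimal arms.

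**Lemma 6** *Let $\mathcal G$ be any family on any space of arms, $(\psi,\rho)$ a slow pair, $C\ge1$ and $p\in(0,1]$. Suppose that for every $m$ some forecaster $A_m$ satisfies*
$$\mathbb P_f(L_m\le C)\ge p\qquad\text{for all }f\in\mathcal G.$$
*Then $(\psi,\rho)$ is uniformly attainable on $\mathcal G$.*

**Proof:** Put
$$\varepsilon(m)=\min\{\rho(m),\psi(m)/m\},\qquad D=C\psi(m)+2\sqrt{m/p}.$$
Slowness gives $\varepsilon(m)\ge1/\sqrt m$ and $\varepsilon(2m)\ge\varepsilon(m)/2$.

The forecaster maintains an *incumbent* arm $x$, initially arbitrary, which it always recommends. A *trial at scale $m$* has three steps of $m$ rounds each.

1. Pull $x$ for $m$ rounds, and let $\theta$ be the average reward.
2. Run a fresh copy of $A_m$, and let $S_s$ be the sum of its first $s$ rewards. Abort it as soon as $S_s<s\theta-D$; in that case, pull $x$ for the remaining rounds and put $y=x$. If it is not aborted and $\rho(m)\le\psi(m)/m$, let $y$ be its recommendation. If it is not aborted and $\rho(m)>\psi(m)/m$, let $y$ be one of its $m$ pulls, chosen uniformly.
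3. Run MOSS on the two arms $x$ and $y$. The new incumbent $x'$ is one of its $m$ pulls, chosen uniformly.

The forecaster performs $Q=\lceil4/p\rceil$ trials at each of the scales $m=1,2,4,\dots$

We fix $f\in\mathcal G$ and study one trial, conditionally on its incumbent $x$.

*Progress.* For the analysis, extend the run of $A_m$ to $m$ rounds even if it is aborted. Write $S_s=s\mu^*-R_s+M_s$, where $R_s$ is the regret of this run. Then $(M_s)$ is a martingale whose increments have conditional variance at most $1/4$. Consider the event
$$E=\Big\{L_m\le C,\quad\max_{s\le m}|M_s|\le\sqrt{m/p},\quad m|\theta-f(x)|\le\sqrt{m/p}\Big\}.$$
By the inequalities of Doob and Chebyshev, each of the last two conditions fails with probability at most $p/4$. So $E$ has probability at least $p/2$.

On $E$, for all $s\le m$,
$$S_s\ge s\mu^*-C\psi(m)-\sqrt{m/p}\ge s\theta-D,$$
and the run is not aborted. Moreover, on $E$ the conditional expectation of $\Delta_f(y)$ given the run and $\theta$ is at most $C\varepsilon(m)$. It follows that
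$$\mathbb E\min\{\Delta_f(x),\Delta_f(y)\}\le(1-p/2)\Delta_f(x)+C\varepsilon(m).$$
By (F1) and (F2), step 3 adds at most $49\sqrt{2/m}\le70\,\varepsilon(m)$ to this quantity. With $\Gamma=2(C+70)/p$, we obtain
$$\mathbb E\Delta_f(x')-\Gamma\varepsilon(m)\le(1-p/2)\big(\Delta_f(x)-\Gamma\varepsilon(m)\big). \tag{4}$$

We claim that throughout scale $m$, the incumbent has unconditional expected gap at most $4\Gamma\varepsilon(m)$. This is true at the start of scale $1$, and (4) preserves it within a scale. Since $(1-p/2)^Q\le1/4$, the expected gap at the end of scale $m$ is at most $2\Gamma\varepsilon(m)\le4\Gamma\varepsilon(2m)$. The claim follows by induction.

*Cost.* Let $T\le m$ be the number of rounds actually given to $A_m$. Then
$$S_T\ge S_{T-1}\ge(T-1)\theta-D.$$
By optional stopping, the expected regret of these rounds is
$$\mathbb E[T\mu^*-S_T]\le m\,\mathbb E(\mu^*-\theta)_++D+1\le m\Delta_f(x)+\sqrt m/2+D+1.$$
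The pulls of $x$ in steps 1 and 2 cost at most $2m\Delta_f(x)$. Step 3 costs at most $m\Delta_f(x)+70\sqrt m$. By the claim, the unconditional expected regret of a trial is at most
$$16\Gamma m\,\varepsilon(m)+D+72\sqrt m\le C'\psi(m),$$
where $C'$ depends only on $C$ and $p$.

*Conclusion.* If round $n$ belongs to scale $m$, then $m\le n\le6Qm$. By slowness, $\psi(2^{-i}m)\le2^{-i/2}\psi(m)$ and $\rho(m)\le\sqrt{6Q}\,\rho(n)$. Summing over the scales, we get
$$\mathbb E_fR_n\le4QC'\psi(n),\qquad\mathbb E_fr_n\le4\Gamma\sqrt{6Q}\,\rho(n).\qquad\blacksquare$$

The second lemma is the usual minimax argument at a fixed horizon.

**Lemma 7** *Let $\mathcal X$ be compact metric and $\mathcal G\subseteq\mathcal C(\mathcal X)$, and fix $n$, $C$ and $p$. Suppose that no forecaster satisfies $\mathbb P_f(L_n\le C)\ge p$ for all $f\in\mathcal G$. Then there is a finitely supported prior $\lambda$ on $\mathcal G$ such that every forecaster satisfies*
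$$\sum_f\lambda(f)\,\mathbb P_f(L_n\le C)\le p.$$

**Proof:** As far as $L_n$ is concerned, a deterministic forecaster is a map $a$ from the binary strings of length at most $n$ to $\mathcal X$. Strings of length less than $n$ give the pulls, and strings of length $n$ give the recommendation. These maps form a compact metric space. Randomized forecasters correspond to Borel probability measures $\sigma$ on this space, and these form a weakly compact set.

Let $u(a,f)$ be the probability that $L_n\le C$. As a function of $a$, it is a finite sum, over the reward strings, of a continuous nonnegative likelihood times the indicator of a closed set. It is thus upper semicontinuous, and each set $\{\sigma:\int u(a,f)\,d\sigma(a)\ge p\}$ is weakly closed.

These sets have empty intersection as $f$ ranges over $\mathcal G$. By compactness, the same holds for finitely many functions $f_1,\dots,f_M$. So the convex set of the vectors $\big(\int u(a,f_i)\,d\sigma(a)\big)_{i\le M}$ is disjoint from $[p,\infty)^M$. A separating hyperplane has a nonzero normal vector with nonnegative coordinates. Normalizing it gives $\lambda$. ■

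We now turn to Theorem 5. We first discard the locally easy part of the family, a step familiar from descriptive set theory (see, e.g., Solecki, 1994). We then nest the priors of Lemma 7 inside what remains.

**Proof:** Suppose that (B) holds. Fatou's lemma, applied conditionally on $f$ and the horizons, shows that every forecaster has $\sup_n\mathbb E_fL_n=\infty$ for almost every $f$. So (A) and (B) exclude each other, and the last assertion follows from the alternative. It remains to construct (B) when (A) fails.

*A set that is hard everywhere.* Call a family *easy* if $(\psi,\rho)$ is attainable on it. By Corollary 2, countable unions of easy families are easy.

Write $\mathcal F=h(Z)$, with $Z$ a complete separable metric space and $h$ continuous. Let $Z_0$ be the union of all open subsets of $Z$ that have an easy image. Countably many of them cover $Z_0$, so $h(Z_0)$ is easy. As $\mathcal F$ is not easy, the closed set $H=Z\setminus Z_0$ is nonempty. Moreover,
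$$h(U\cap H)\text{ is not easy whenever } U \text{ is open and meets } H. \tag{5}$$
Indeed, $h(U)\subseteq h(U\cap H)\cup h(Z_0)$ would otherwise be easy, which would give $U\subseteq Z_0$.

*The random environment.* Start from $U_0=Z$, and suppose that an open set $U_{j-1}$ meeting $H$ has been obtained. Apply (5) and Lemma 6 to $\mathcal G=h(U_{j-1}\cap H)$, with $C=j+1$ and $p=2^{-j}$. The hypothesis of that lemma must fail at some horizon $n_j$. Lemma 7 then gives, after a choice of preimages, a finitely supported law $\lambda_j$ on $U_{j-1}\cap H$ such that every forecaster satisfies
$$\sum_z\lambda_j(z)\,\mathbb P_{h(z)}(L_{n_j}\le j+1)\le2^{-j}. \tag{6}$$

Draw $z_j$ from $\lambda_j$. Let $U_j$ be an open ball around $z_j$, of radius at most $2^{-j}$, so small that $\overline{U_j}\subseteq U_{j-1}$ and
$$\|h(z)-h(z_j)\|_\infty\le2^{-j}/n_j\qquad\text{for all }z\in\overline{U_j}.$$
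All choices other than the draws are fixed in advance, on the finitely branching tree of possible outcomes. By completeness, $z_j$ converges to a point $z_\infty$ that lies in every $\overline{U_j}$. The limit depends continuously on the branch of the tree, so its possible values form a compact set. We put $f=h(z_\infty)$.

*Every forecaster fails.* Fix a forecaster and condition on the whole sequence of draws. By (F4), its runs on $f$ and on $h(z_j)$ can be coupled so as to agree for $n_j$ rounds, except with probability $2^{-j}$. Both $n/\psi(n)$ and $1/\rho(n)$ are at most $\sqrt n$. So when the runs agree, the two values of $L_{n_j}$ differ by at most $2\cdot2^{-j}\le1$. Hence
$$\mathbb P_f(L_{n_j}\le j)\le\mathbb P_{h(z_j)}(L_{n_j}\le j+1)+2^{-j}.$$
We now average over the draws, using (6) conditionally on $z_1,\dots,z_{j-1}$. The event $\{L_{n_j}\le j\}$ has overall probability at most $2^{1-j}$, and the Borel–Cantelli lemma gives (B). ■

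### 4.2 ... but below $\sqrt n$, neither may exist

One family refutes the alternative at all faster rates allowed by (2). Let $\mathcal F_0$ be the set of 1-Lipschitz functions $f:[0,1]\to[1/4,1/2]$ such that $\{f=1/2\}$ has Lebesgue measure at least $1/2$. The last condition passes to uniform limits, so $\mathcal F_0$ is compact.

**Theorem 8** *For every prior on $\mathcal F_0$ and every pair satisfying (2), some forecaster attains the pair at almost every $f$. However, every pair attainable on $\mathcal F_0$ satisfies*
$$\inf_n\psi(n)/\sqrt n>0\qquad\text{and}\qquad\inf_n\sqrt n\,\rho(n)>0.$$

**Proof:** For each $f\in\mathcal F_0$, a sequence of independent uniform arms almost surely contains a maximizer of $f$. By Fubini's theorem, for any given prior, some fixed sequence contains a maximizer of almost every $f$. Corollary 3 gives the first statement.

For the second, it suffices by (F1) to treat $\rho$. Take $f_0$, $\eta$ and $C$ as in (1), with $\mathcal G=\mathcal F_0$. The function $f_1=\min\{f_0+\eta,1/2\}$ equals $1/2$ on the $\eta$-neighborhood of $\{f_0=1/2\}$ in $[0,1]$. This neighborhood either is the whole interval or contains an interval of length $\eta$ disjoint from $\{f_0=1/2\}$. In both cases its measure is at least $1/2+\eta$.

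Fix $n$, put $\varepsilon=\eta/(16\sqrt n)$, and define for $z\in[0,1]$
$$g_z(x)=\min\Big\{f_1(x),\ \tfrac12-\varepsilon+\big(|x-z|-\eta/4\big)_+\Big\}.$$
This function is 1-Lipschitz. It differs from $f_1$ by at most $\varepsilon$, and only on an interval of length at most $\eta$. So $g_z\in\mathcal F_0$ and $\|g_z-f_0\|_\infty\le2\eta$.

Averaging over $z$ shows that $\mathbb P_{f_1}(|J_n-z|\le\eta/4)\ge\eta/4$ for some $z$. By (F3), passing from $f_1$ to $g_z$ changes this probability by at most $2\varepsilon\sqrt n=\eta/8$. Under $g_z$, the arms within $\eta/4$ of $z$ have gap at least $\varepsilon$. Therefore
$$C\rho(n)\ge\mathbb E_{g_z}r_n\ge\frac{\varepsilon\eta}8=\frac{\eta^2}{128\sqrt n}.\qquad\blacksquare$$

## 5 Rates in topological and metric spaces

### 5.1 Continuous environments

In the terminology of Bubeck et al. (2008), a family is *explorable* if some forecaster has $\mathbb E_fr_n\to0$ for all its members. It is *explorable–exploitable* if some forecaster has $\mathbb E_fR_n=o(n)$ for all its members.

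Every forecaster is dominated by one probability measure on the arms. Let $\pi_n$ be the law of $J_n$ when the rewards are fair coin flips, and put $\pi=\sum_n2^{-n}\pi_n$. Summing over the $2^n$ reward strings gives, for all $f$ and all measurable $B$,
$$\mathbb P_f(J_n\in B)\le2^n\pi_n(B)\le4^n\pi(B). \tag{7}$$

The next lemma is the distribution-dependent counterpart of the criterion of Hanneke and Wang (2024). The equivalence of its first two conditions is in Bubeck et al. (2011).

**Lemma 9** *For any family $\mathcal F$, the following are equivalent:*

1. *$\mathcal F$ is explorable;*
2. *$\mathcal F$ is explorable–exploitable;*
3. *some probability measure $\pi$ satisfies $\pi(\Delta_f\le\varepsilon)>0$ for all $f\in\mathcal F$ and $\varepsilon>0$.*

**Proof:** The first condition implies the third by (7), and the second implies the first by (F1). Assume the third. In the $j$-th block of rounds, of length $2^j$, draw $j$ arms from $\pi$ and run MOSS on them. The expected regret per round in this block is at most
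$$\varepsilon+\big(1-\pi(\Delta_f\le\varepsilon)\big)^j+49\sqrt{j2^{-j}}$$
for every $\varepsilon>0$. It therefore tends to $0$. ■

We say that a family *has no rate* if no pair with $\psi(n)=o(n)$ or $\rho(n)\to0$ is attainable on it. A family is *ordinal* if it is closed under $f\mapsto\phi\circ f$ for all continuous nondecreasing $\phi:[0,1]\to[0,1]$. Continuous functions form an ordinal family, as do quasi-concave functions and single-index functions with an unknown monotone link. For such families, any rate at all implies the rate $\sqrt n$.

**Theorem 10** *Let $\mathcal F$ be ordinal. If some probability measure $\pi$ satisfies $\pi(\Delta_f=0)>0$ for all $f\in\mathcal F$, then $(\sqrt n,1/\sqrt n)$ is attainable on $\mathcal F$. Otherwise $\mathcal F$ has no rate.*

**Proof:** Suppose that $\pi$ exists. Consider the forecaster that draws one arm from $\pi$ and keeps it. On $\{f:\pi(\Delta_f=0)\ge1/k\}$, it has $L_m=0$ with probability at least $1/k$. Lemma 6 and Corollary 2 give the first statement.

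Now suppose that there is no such measure. By (F1), it suffices to rule out a simple regret $O(\rho(n))$ with $\rho(n)\to0$. Given a forecaster, take $\pi$ from (7) and choose $f\in\mathcal F$ with $\pi(\Delta_f=0)=0$. Then $\mu^*>0$, and there is a strictly decreasing sequence $\varepsilon_n\to0$ with $\varepsilon_1<\mu^*$ and
$$4^n\pi(\Delta_f\le\varepsilon_n)\le1/2.$$
Choose a continuous nondecreasing $\phi$ with $\phi(\mu^*)=1$ and $\phi(\mu^*-\varepsilon_n)=1-\sqrt{\rho(n)}$ for all $n$. The function $g=\phi\circ f$ belongs to $\mathcal F$ and has supremum $1$. By (7), $\mathbb E_gr_n\ge\sqrt{\rho(n)}/2$ for all $n$, which is not $O(\rho(n))$. ■

We can now classify the completely regular Hausdorff spaces, that is, the Hausdorff spaces whose topology is generated by their continuous real functions. They carry their Borel $\sigma$-field. A measure is *strictly positive* if it charges every nonempty open set.

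**Theorem 11** *Let $\mathcal X$ be a completely regular Hausdorff space.*

1. *If $\mathcal X$ is finite, then $\mathcal C(\mathcal X)$ admits a forecaster with logarithmic cumulative regret, and one with exponentially decreasing simple regret.*
2. *If $\mathcal X$ is countably infinite and compact, then the pairs attainable on $\mathcal C(\mathcal X)$ are exactly those satisfying (2).*
3. *If $\mathcal X$ is any other space carrying a strictly positive probability measure, then $\mathcal C(\mathcal X)$ is explorable–exploitable but has no rate.*
4. *In all remaining cases, $\mathcal C(\mathcal X)$ is not explorable.*

Separability is thus not the right criterion beyond metric spaces. When $\kappa$ exceeds the continuum, $\{0,1\}^\kappa$ is not separable, but its Haar measure puts it in the third class.

**Proof:** The first case is classical (Auer et al., 2002; Bubeck et al., 2008, Theorem 7).

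In the second case, every continuous function attains its maximum, so Corollary 3 applies. By Baire's theorem the isolated points are dense, so there are infinitely many of them. If we choose the $x_j$ of Section 3.2 among them, the functions $f$ and $g_j$ are continuous. Lemma 4 then gives the converse.

By complete regularity, the third condition of Lemma 9 holds for $\mathcal C(\mathcal X)$ exactly when $\pi$ is strictly positive. This settles the statements on explorability. In view of Theorem 10, it remains to prove the following: if some $\pi$ charges the set of maximizers of every continuous function, then $\mathcal X$ is countable and compact.

Equip $[0,1]^{\mathbb N}$ with a compatible metric $d\le1$, and let $h:\mathcal X\to[0,1]^{\mathbb N}$ be continuous. For $y$ in the closure of $h(\mathcal X)$, the function $1-d(h(\cdot),y)$ has supremum $1$, so $\pi(h^{-1}(y))>0$. Hence the image of every such $h$ is compact and countable, and all its nonempty fibers have positive mass. Put
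$$q(h)=\sum_y\pi\big(h^{-1}(y)\big)^2.$$
Appending continuous coordinates to $h$ cannot increase $q$, and it decreases $q$ strictly if it splits a fiber. By concatenating the coordinates of a minimizing sequence, we obtain an $h$ that minimizes $q$.

Every $g\in\mathcal C(\mathcal X)$ is then constant on the fibers of $h$, so $h$ is injective. The graph of $g\circ h^{-1}$ is the image of $(h,g)$, which is compact, so $g\circ h^{-1}$ is continuous. As the functions $g$ generate the topology of $\mathcal X$, the map $h$ is a homeomorphism onto a countable compact set. ■

### 5.2 Lipschitz environments

Let $(\mathcal X,d)$ be compact, and let $\mathcal L$ be the family of 1-Lipschitz functions from $\mathcal X$ to $[0,1]$. Other concave moduli of continuity are covered by a change of metric. We write $N(V,\varepsilon)$ for the smallest number of closed balls of radius $\varepsilon$ that cover $V$. Given $\rho$, we call $V$ *small* if, for some $C$,
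$$N\big(V,C\rho(n)\big)\le C\,n\rho(n)^2\qquad\text{for all }n.$$

**Theorem 12** *Let $(\psi,\rho)$ be a slow pair with $\psi(n)=n\rho(n)$. The following are equivalent:*

1. *some forecaster has $\mathbb E_fR_n=O(\psi(n))$ for all $f\in\mathcal L$;*
2. *some forecaster has $\mathbb E_fr_n=O(\rho(n))$ for all $f\in\mathcal L$;*
3. *$\mathcal X$ is a countable union of small sets.*

For example, a cumulative regret $O(n^{(D+1)/(D+2)})$ is attainable if and only if $\mathcal X$ is a countable union of sets with covering numbers $O(\varepsilon^{-D})$. Kleinberg et al. (2019) determine the infimum of these exponents. Theorem 12 also decides what happens at the infimum, and it detects logarithmic factors.

Taking $D=0$ and using Corollary 3, we get a sharper form of the dichotomy of Kleinberg and Slivkins (2010). Either every rate $\omega(\ln n)$ is attainable, or even $O(\sqrt n)$ is not.

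**Proof:** The first statement implies the second by (F1).

Assume the third. Let $V$ be small, and consider the functions of $\mathcal L$ that have a maximizer in $V$. In successive blocks of lengths $m=1,2,4,\dots$, run MOSS on the centers of a minimal covering of $V$ at radius $C\rho(m)$. The expected regret of a block is at most $(C+49\sqrt C)\psi(m)$, and these bounds sum to $O(\psi(n))$. Corollary 2 gives the first statement.

Finally, assume that the second statement holds and the third fails. Remove from $\mathcal X$ all open sets that are countable unions of small sets. As in the proof of (5), what remains is a nonempty closed set $H$, and no nonempty relatively open subset of $H$ is small.

Let $\mathcal G$ be the closed family of the functions of $\mathcal L$ that have a maximizer in $H$. Take $f_0$, $\eta$ and $C$ as in (1), for the pair $(n,\rho(n))$. Let $x_0\in H$ maximize $f_0$. We reach a contradiction by showing that
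$$V=\{z\in H:d(z,x_0)<\eta/4\}$$
is small.

We first flatten $f_0$ near $x_0$. Put
$$f'=\eta+(1-2\eta)f_0,\qquad b=f'(x_0)-\eta/2,\qquad f_1=\min\{f',b\}.$$
Then $f_1=b$ within distance $\eta/2$ of $x_0$. Also $\|f_1-f_0\|_\infty\le3\eta/2$ and $\eta/2\le b\le1-3\eta/2$.

Fix $n$ such that $\varepsilon=3C\rho(n)$ is at most $\eta/4$. Take a maximal subset of $V$ with mutual distances at least $2\varepsilon$, and let $M$ be its cardinality. The open balls $B_z$ of radius $\varepsilon$ around its points are disjoint. For each of these points, set
$$g_z=\max\{f_1,\ b+\varepsilon-d(\cdot,z)\}.$$
Since $f'\ge b+\eta/4-d(\cdot,z)$, this function equals $f_1$ outside $B_z$. Inside $B_z$ we have $f_1=b\le g_z\le b+\varepsilon$, and the maximum $b+\varepsilon$ is reached at $z$. So $g_z\in\mathcal G$ and $\|g_z-f_0\|_\infty\le2\eta$.

Let $N_z$ be the number of pulls in $B_z$ during the first $n$ rounds. By disjointness, some $z$ satisfies
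$$\mathbb E_{f_1}N_z/n+\mathbb P_{f_1}(J_n\in B_z)\le2/M.$$
By (F3), the divergence between $f_1$ and $g_z$ is at most $8n\varepsilon^2/(\eta M)$. If $M\ge8+64n\varepsilon^2/\eta$, this gives $\mathbb P_{g_z}(J_n\in B_z)\le1/2$. Then $\mathbb E_{g_z}r_n\ge\varepsilon/2>C\rho(n)$, contrary to (1). Therefore
$$N\big(V,6C\rho(n)\big)\le M\le\big(8+576\,C^2/\eta\big)\,n\rho(n)^2,$$
where we used $n\rho(n)^2\ge1$.

For the remaining values of $n$ we have $\rho(n)>\eta/(12C)$. A single ball, with radius a fixed multiple of $\rho(n)$, then covers $\mathcal X$. So $V$ is small. ■

## 6 Conclusion and open problems

Distribution-dependent rates have two exact thresholds. Strictly above the logarithmic bound and the trade-off between the two regrets, they are the distribution-free rates of countable decompositions of the family. From $\sqrt n$ upwards, they are also the rates attainable with positive probability under every prior, so that each impossibility is witnessed by one random environment.

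These results concern rates only. The time $t_0$ in the proof of Theorem 1 can be arbitrarily large, and our forecasters are not meant to be computationally efficient. Theorem 1 also treats one target pair at a time. We leave open the description of the collections of families, each with its own rate, that a single forecaster can serve at once.

A second problem is to extend Theorem 5 to families that constrain the reward distributions beyond their means, including unbounded rewards. Theorem 1 and Lemma 6 use only that the rewards are bounded, whereas Lemma 7 and (F4) rely on the reduction to Bernoulli rewards.
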